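\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\unsat}{unsat}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal Protection Against Detectable Data Attacks:\\ $\Sigma_2^p$-Completeness for Every Fixed Jamming Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A `detectable' data attack on a power grid makes the state estimator discard correct measurements in place of false ones. If secure measurements can be jammed without limit, only securing every measurement prevents it. This paper studies the fewest measurements that must be secured when at most $t$ secure measurements can be jammed. The setting is the noise-free DC model with line flow and phase angle meters, and an estimator that removes as few measurements as possible. For every fixed $t\ge0$, the decision problem is shown to be $\Sigma_2^p$-complete. Approximating the optimum within some constant factor is also $\Sigma_2^p$-hard, even when all degrees are bounded by a large constant. For $t=0$ this proves that the covering radius problem for cut codes of graphs, equivalently the maximum frustration problem, is $\Pi_2^p$-complete. Two deterministic polynomial-time algorithms complement the hardness. For any $t$, the first protects a grid with $n$ buses and $m$ measurements by securing at most $(m+tn)/2+3\sqrt{mn}+1$ of them, while $m/2$ are always necessary. For $t=0$, the second leaves insecure at least a (very small) constant fraction of the largest possible number of measurements, on every grid.
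\end{abstract}

\section{Introduction}
Grid operators act on a state estimate computed from remote meters, and an adversary who controls some meters can bias that estimate. The usual countermeasure is to secure selected measurements against tampering. Since this is expensive, the practical question behind the study of data attacks is how many measurements to secure, and which ones.

For the `hidden' attacks of Liu, Ning and Reiter \cite{hidden}, which never trigger the bad-data test, the answer is known: secure $n$ measurements that make the grid observable \cite{bobba,deka}. Kim, Tong and Thomas \cite{frame} showed that an attack may trigger the test and still succeed, by having correct data removed. Deka, Baldick and Vishwanath described these `detectable' attacks through graph cuts with a majority of insecure edges, and observed that preventing them takes at least $m/2$ secure measurements \cite{dekaISGT}. They later allowed jamming of insecure measurements \cite{dekaSGC} and of secure ones \cite{source}. With unlimited jamming, one insecure measurement already makes a grid vulnerable, and \cite{source} leaves efficient prevention to future work. We study prevention in the range between these models, where at most $t$ secure measurements can be jammed.

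The case $t=0$ is a classical problem in another language. The largest number of measurements that may stay insecure equals the covering radius of the cut code of the measurement graph, which is also its maximum frustration \cite{sole}. Frank's theorem \cite{frank}, applied to the dual graph, computes it for planar graphs. For general graphs, Bai, B\'erczi and Nalam \cite{bbn} recently proved NP-hardness, including for approximation within $519/520$. This is the strongest earlier hardness result known to us. Completeness for $\Pi_2^p$, with a constant gap, is known for the covering radius of general linear codes \cite{mcl,gmr} and of low-density parity-check codes \cite{ldpc}. Those results do not cover cut codes.

Our main result is that \textit{\textbf{optimal protection is complete for the second level of the polynomial hierarchy.}} In the model of Section~\ref{sec:model}, we show that
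\begin{itemize}
\item for every fixed $t\ge 0$, deciding whether a given number of secure measurements suffices is $\Sigma_2^p$-complete, and the hardness persists with a gap linear in $m$ on graphs of bounded degree;
\item unless the hierarchy collapses to NP, every efficiently checkable certificate of protection therefore demands, on some grids, a constant factor more secure measurements than necessary. This includes compact mixed integer programs, which NP-hardness alone does not exclude.
\end{itemize}
The main obstacle arises at $t=0$. The defender chooses the status of every edge, including the edges of any gadget, and there are no weights to discourage unintended choices. We overcome this with a gadget theorem that simulates any even Boolean objective by an unweighted graph.

Our second result is that \textit{\textbf{protection with provable guarantees can still be designed in polynomial time.}} One algorithm is asymptotically optimal as $m/((t+1)n)$ grows. For $t=0$, another approximates the largest insecure set within a constant factor on all graphs, including sparse ones. For $t=0$, the existence of insecure sets of size $m/2-O(\sqrt{mn})$ follows by counting \cite{aace,sole}, and \cite{bbn} determines the optimal size within a factor of $5.5$. Our algorithms construct the sets themselves, although testing a given set is coNP-hard \cite{dekaISGT}.

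Section~\ref{sec:model} sets up the model and its graph formulation. Section~\ref{sec:zero} proves the gadget theorem and the hardness for $t=0$, and Section~\ref{sec:jam} treats $t\ge1$. Section~\ref{sec:algo} gives the algorithms, and Section~\ref{sec:conc} concludes.

\section{State Estimation, Adversarial Action \& Protection}
\label{sec:model}
\textbf{Measurement Model}: We use the DC model of \cite{source} without noise. The state consists of $n$ bus phase angles. A reference node of angle $0$ is added, so that each of the $m$ line flow or phase angle measurements reports a known non-zero multiple of the angle difference between two nodes. The measurements are thus the edges of a graph $G$ on $n+1$ nodes, possibly with parallel edges. Observability means that $G$ is connected. Every connected loopless graph arises this way. We write $U$ for the set of insecure edges; all other edges are secure.

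\textbf{Bad-data Removal}: The estimator removes the fewest received measurements that make the rest consistent. Equivalently, it returns a state that fits the most received measurements.

\textbf{Adversarial Tools}: A \emph{$t$-attack} alters or jams any number of insecure measurements and jams at most $t$ secure ones. It \emph{succeeds} if the system stays observable and some false state fits strictly more received measurements than the true state. This is the strict majority convention of \cite{dekaISGT,source}. We ask that no attack be feasible, so the costs of the tools play no role.

\begin{definition}
The \emph{margin} of a cut $C$ is $\mar_U(C)=|C\setminus U|-|C\cap U|$. The set $U$ is \emph{$t$-safe} if $\mar_U(C)\ge t$ for every cut $C$ that meets $U$. The largest size of a $t$-safe set is $\mu_t(G)$.
\end{definition}

The next lemma is the cut criterion of \cite{source}. We include a proof that covers arbitrary false states.

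\begin{lemma}\label{lem:safe}
No $t$-attack succeeds if and only if $U$ is $t$-safe.
\end{lemma}
\begin{proof}
Let $U$ be $t$-safe. Fix an attack and a false state, and partition the nodes into the level sets of the difference between the false and true states. An edge inside a level set is fitted by both states or by neither. Consider the cut around one level set, with $s$ secure and $u$ insecure edges. On this cut the false state gains at most $u$ measurements and loses at least $\max\{s-t,0\}\ge u$. Summing over level sets counts each crossing edge twice, so the attack fails.

Now let $U$ not be $t$-safe. Every cut is a disjoint union of minimal cuts, so some minimal cut has $u\ge1$ and $s-u<t$. Jam $\min\{s,t\}$ of its secure edges, and alter its insecure edges to match a common shift of the angles on the side without the reference. The graph stays connected, and the shifted state gains $u-\max\{s-t,0\}>0$.
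\end{proof}

Optimal protection therefore secures $m-\mu_t(G)$ measurements. Deciding whether $\mu_t(G)\ge T$ lies in $\Sigma_2^p$, since it asks for a set that passes a test on all cuts. Joining components by bridges does not change $\mu_t$, so our reductions need not keep $G$ connected.

\section{Protection without Jamming of secure measurements}
\label{sec:zero}
Since $|U\triangle C|-|U|=\mar_U(C)$, a set is $0$-safe exactly when it has least weight in its coset of the binary code formed by the cuts. Hence $\mu_0(G)$ is the covering radius of that code. We work with an equivalent game.

\subsection{Signings and Gadgets}
A \emph{spin} is a variable with values $\pm1$. A function $f:\{\pm1\}^k\to\mathbb Z$ is \emph{even} if $f(-x)=f(x)$. We write $\pi*x$ for the element-wise product and $\one$ for the all-ones vector.

A \emph{system} is a list of \emph{terms}, each an even function applied to a tuple of distinct spins. A \emph{signing} chooses a vector $\pi\in\{\pm1\}^k$ separately for each term $f(x)$ and replaces that term by $f(\pi*x)$. The \emph{energy} is the sum of the signed terms, and the \emph{value} of the system is
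\[
\val=\min_{\text{signings}}\ \max_{\text{spins}}\ \text{energy}.
\]
A graph is the system with one term $x_ux_v$ per edge $uv$. A signing then attaches a sign to each edge.

\begin{lemma}\label{lem:val}
$\mu_0(G)=(m-\val(G))/2$.
\end{lemma}
\begin{proof}
Let $U$ be the set of negative edges of a signing. The energy at $\one$ is $m-2|U|$. At a spin vector defining the cut $C$ it is $m-2|U|-2\mar_U(C)$. So $U$ is $0$-safe exactly when $\one$ is a maximizer. Any signing can be brought to this form, without changing its maximum, by multiplying the sign of each edge $uv$ by $x_ux_v$ for a maximizer $x$.
\end{proof}

\begin{definition}
Consider a system with $k$ spins marked as \emph{terminals}. Given a signing, let $F(x)$ be its maximum energy when the terminals are fixed to $x$. The system is a \emph{gadget} for $f$ if, for some constant $c$,
\begin{enumerate}
\item[(G1)] for every signing there is a $\pi$ with $F(x)\ge c+f(\pi*x)$ for all $x$;
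\item[(G2)] for every $\pi$ there is a signing with $F(x)=c+f(\pi*x)$ for all $x$.
\end{enumerate}
\end{definition}
It suffices to check (G2) for $\pi=\one$, because a signing can negate a terminal in all terms that contain it.

\begin{lemma}\label{lem:sub}
Replacing a term $f$ by a gadget for $f$, with new non-terminal spins, adds the gadget's constant $c$ to the value of a system. Doing so inside a gadget for $g$ gives another gadget for $g$.
\end{lemma}
\begin{proof}
Maximize over the new spins. By (G1), the energy of each new signing is pointwise at least $c$ plus that of some old signing. By (G2), each old signing is matched with equality.
\end{proof}

\subsection{A Gadget for Every Even Function}
We first simulate weights. Parallel edges do not achieve this, as a signing can make them cancel. We use a clique so large that every signing contains a regular piece.

The following \emph{pairing step} is used twice. Suppose some spins of a signed graph are set, and take two adjacent nodes that are not. Set them so that their edge contributes $+1$. Negate both if their edges to the earlier nodes contribute a negative total. The energy among the set nodes then rises by at least $1$.

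\begin{lemma}\label{lem:weight}
For every integer $w\ge1$, the function $wx_1x_2$ has a gadget that is a simple graph with non-adjacent terminals.
\end{lemma}
\begin{proof}
Let $k=w+1$ and $M=8^k+k$. Take pairwise non-adjacent nodes $x_1,\dots,x_k$ and join each to all nodes of a clique $Q$ of size $M$. The terminals are $x_1$ and $x_2$.

Fix a signing. At least $4^k$ nodes of $Q$ have the same vector $\pi$ of signs towards $x_1,\dots,x_k$. By Ramsey's theorem, they include a set $P$ of $k$ nodes whose internal edges all have the same sign. Fix $x_1,\dots,x_k$ and put $h=\sum_i\pi_ix_i$. Then $|h|\le k$ and $h\equiv k\pmod 2$.

If the edges in $P$ are negative, give $P$ spins that sum to $h$. The energy so far is $(k-h^2)/2+h^2=(k+h^2)/2$. If they are positive, give $P$ equal spins with the sign of $h$ (either sign if $h=0$). The energy so far is $\binom k2+k|h|\ge(k+h^2)/2$. Set the other $8^k$ nodes by pairing steps. In both cases the energy reaches at least $(M+h^2)/2$.

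Now take the signing in which exactly the edges of $Q$ are negative. Let $h=\sum_ix_i$ and let $s$ be the sum of the spins on $Q$. The energy is $(M+h^2-(s-h)^2)/2$. Its maximum over $Q$ is exactly $(M+h^2)/2$, since $s=h$ is attainable.

Finally, the maximum of $h^2$ over $x_3,\dots,x_k$ is $k^2$ if $\pi_1x_1=\pi_2x_2$, and $(k-2)^2$ otherwise. Thus (G1) and (G2) hold for $wx_1x_2$ with $c=(M+k^2)/2-w$.
\end{proof}

\begin{lemma}\label{lem:abs}
For every even $f:\{\pm1\}^k\to\mathbb Z$ there are integer linear forms $\ell_1,\dots,\ell_R$ and a constant $c_f$ with
\[
\textstyle\sum_r|\ell_r(x)|=c_f+2f(x)\quad\text{for all }x\in\{\pm1\}^k.
\]
Moreover, no $\ell_r$ vanishes at a point of $\{\pm1\}^k$, and $\ell_r(\one)>0$.
\end{lemma}
\begin{proof}
Add a constant to make $f$ positive. For each $p\in\{\pm1\}^k$ with $p_1=1$, take $f(p)$ copies of each of the two forms $p\cdot x\pm(k-1)x_1$. Their values are odd. Their absolute values sum to $2\max\{|p\cdot x|,k-1\}$, which is $2k$ if $x=\pm p$ and $2k-2$ otherwise. Negate any form that is negative at $\one$.
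\end{proof}

Thus $2f$ is, up to a constant, the maximum of a quadratic form over extra spins. It remains to stop a signing from tampering with the coefficients of that form. We write them as small perturbations of a heavy clique. The clique is rigid by Petersdorf's theorem \cite{peters} that the all-negative signing is essentially its only optimal one. The case needed is reproved below.

\begin{theorem}\label{thm:gadget}
For every even $f:\{\pm1\}^k\to\mathbb Z$, the function $2f$ has a gadget that is a simple graph with pairwise non-adjacent terminals.
\end{theorem}
\begin{proof}
Take the forms of Lemma~\ref{lem:abs}, put $d=k+R\ge2$, and write
\[
q(z)=\sum_{r}z_{k+r}\,\ell_r(z_1,\dots,z_k)=\sum_{i<j\le 2d}J_{ij}z_iz_j .
\]
The spins $z_{d+1},\dots,z_{2d}$ do not occur in $q$. Let $\Lambda=1+\sum|J_{ij}|$, so that $|q|<\Lambda$, and let $W=(k+1)\Lambda$. Consider the system with terminals $x_1,\dots,x_k$ and terms
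\[
(W-J_{ij})z_iz_j\ \ (i<j\le2d),\qquad \Lambda x_iz_i\ \ (i\le k).
\]
Let a signing give signs $\sigma_{ij}$ to the terms of the first kind.

\emph{Case A: $\sigma_{ij}=-\tau_i\tau_j$ for some $\tau\in\{\pm1\}^{2d}$.} After replacing $z$ by $\tau*z$, the energy is
\[
W\Big(d-\tfrac12\big(\textstyle\sum_iz_i\big)^2\Big)+q(z)+\Lambda\sum_{i\le k}\pi_ix_iz_i
\]
for some $\pi$, and every $\pi$ arises. The last $d$ spins can always make $\sum_iz_i=0$. Having $z_i\ne\pi_ix_i$ for some $i\le k$ loses $2\Lambda$, which exceeds any gain in $q$. Hence
\[
F(x)=Wd+k\Lambda+c_f+2f(\pi*x).
\]

\emph{Case B: no such $\tau$ exists.} Then some triangle has sign product $+1$; otherwise $\tau_1=1$ and $\tau_j=-\sigma_{1j}$ would do. Set its spins so that it contributes $3$ to $\sum\sigma_{ij}z_iz_j$. A fourth spin has three edges to the triangle and can add at least $1$. Then $d-2$ pairing steps give $\sum\sigma_{ij}z_iz_j\ge d+2$. So for every $x$,
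\[
F(x)\ge W(d+2)-\Lambda-k\Lambda=Wd+k\Lambda+\Lambda .
\]
This exceeds every value in Case A, since $c_f+2f\le\max q<\Lambda$.

The system is therefore a gadget for $2f$. Its terms have positive integer weights, so Lemmas~\ref{lem:sub} and~\ref{lem:weight} turn it into a graph of the required kind.
\end{proof}

\subsection{The Reduction}
Let $\Phi(y,z)$ be a 3-CNF formula with $N$ clauses, \emph{universal} variables $y$ and \emph{existential} variables $z$. Every variable is assumed to occur. Define
\[
\unsat(\Phi)=\max_y\min_z\ \#\{\text{clauses false under }(y,z)\}.
\]
Haviv, Regev and Ta-Shma \cite{hrt} proved that there are constants $B$ and $\epsilon_0\in(0,1)$ for which it is $\Pi_2^p$-hard to distinguish $\unsat(\Phi)=0$ from $\unsat(\Phi)\ge\epsilon_0N$, when each variable occurs in at most $B$ clauses. Exchanging the two answers gives a $\Sigma_2^p$-hard problem. We fix these constants.

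\begin{theorem}\label{thm:zero}
From a formula $\Phi$ in which each variable occurs in at most $B$ clauses, one can compute in polynomial time an integer $T_0$ and a simple graph $G$, of bounded degree and with $O(N)$ edges, such that
\[
\mu_0(G)=T_0+\unsat(\Phi).
\]
\end{theorem}
\begin{proof}
A signing may negate the inputs of each clause independently, so we use an encoding that punishes this. Give each variable $v$ three spins $v_1,v_2,v_3$, and read $v$ as true when $v_1=v_2$. Let $A(v)$ be $1$ if all three spins are equal and $0$ otherwise. Both truth values can be expressed with $A(v)=0$. Take the following even terms:
\begin{enumerate}
\item[(a)] $-3B^2A(v)$ for each variable $v$;
\item[(b)] $Bv_1v_2$ for each of the $n_\forall$ universal variables;
\item[(c)] for each clause, a single term equal to the indicator that the clause is true, plus $3B\sum A(v)$ over its variables.
\end{enumerate}
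Let $\mathrm{sat}(y)$ be the largest number of clauses satisfiable given $y$. We claim that this system has value $Bn_\forall+\min_y\mathrm{sat}(y)$.

For the upper bound, fix $y$. Sign only the terms (b), so that each equals $+B$ when its variable agrees with $y$. The multiples of $A(v)$ in (a) and (c) total at most $0$. If $L$ universal variables disagree with $y$, the terms (b) total $Bn_\forall-2BL$, and at most $\mathrm{sat}(y)+BL$ clauses are true. So the energy is at most $Bn_\forall+\mathrm{sat}(y)$.

For the lower bound, fix any signing. Each spin lies in exactly one term (a), so after negating spins we may assume that these terms are unsigned. The signed terms (b) favour an assignment $y$. Choose $z$ attaining $\mathrm{sat}(y)$. Call $v$ \emph{bad} if some clause term applies a non-constant sign vector to $(v_1,v_2,v_3)$.

If $v$ is not bad, give it spins with $A(v)=0$ that express its value in $(y,z)$. Every clause reads this value correctly. If $v$ is bad, set its spins equal to one of the offending sign vectors. Then $A(v)=0$ in term (a), but the corresponding clause sees three equal spins and contributes an extra $3B$. The variable loses at most $2B$ in term (b) and spoils at most $B$ clauses. So the energy is at least $Bn_\forall+\mathrm{sat}(y)$, proving the claim.

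Now double every term and replace it by the graph from Theorem~\ref{thm:gadget}. Only finitely many functions occur as terms, and each spin lies in at most $B+2$ terms. The resulting graph $G$ is simple, has bounded degree and has $O(N)$ edges. By Lemma~\ref{lem:sub},
\[
\val(G)=c+2\big(Bn_\forall+N-\unsat(\Phi)\big),
\]
where $c$ is the sum of the known gadget constants. Lemma~\ref{lem:val} finishes the proof.
\end{proof}

In particular, deciding whether the cut code of a simple graph has covering radius at most a given number is $\Pi_2^p$-complete. It remains $\Pi_2^p$-hard with a constant multiplicative gap on graphs of bounded degree.

\section{Protection with Jamming of secure measurements}
\label{sec:jam}
For $t\ge1$ the coding interpretation is lost. The graphs above rely on cuts of margin zero, which are now unsafe. In exchange, edges can be forced to be secure, since both edges at a node of degree two must be. We use this in a different reduction.

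\begin{theorem}\label{thm:main}
For every fixed $t\ge0$ there are constants $\Delta$ and $\epsilon>0$ such that the following is $\Sigma_2^p$-hard: given an integer $T$ and a measurement graph $G$ of maximum degree at most $\Delta$, distinguish
\[
\mu_t(G)\ge T\qquad\text{from}\qquad\mu_t(G)\le T-\epsilon m .
\]
In particular, deciding whether $\mu_t(G)\ge T$ is $\Sigma_2^p$-complete. The graphs are simple for $t=0$ and may have parallel edges for $t\ge1$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:zero} gives the case $t=0$. Let $t\ge1$. By taking disjoint copies of $\Phi$, assume $\epsilon_0N/B\ge t$. Put $K=t+11$ and $D=\lfloor\epsilon_0N/B\rfloor$. We describe cuts by spins on the nodes.

\textbf{Links}: A \emph{positive link} is a path of two edges through a new midpoint. A \emph{negative link} is a single edge. When positive links are secure and negative links insecure, a link with unequal end spins adds $+1$ or $-1$ to the margin, respectively. A link with equal end spins adds $0$, unless its midpoint differs from both ends, which only raises the margin. We therefore let each midpoint agree with one end and ignore midpoints.

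\textbf{Constraints}: Consider a condition on boundedly many spins that is invariant under negating them all and holds at $\one$. Let $g$ be the indicator that it fails, and apply Lemma~\ref{lem:abs} to $f=-g$. Add a node $\xi_r$ for each form $\ell_r$. If $x_i$ has coefficient $j$ in $\ell_r$, join $\xi_r$ to $x_i$ by $K|j|$ links with the sign of $j$. These links add
\begin{align}
&\frac K2\sum_r\big(\ell_r(\one)-\xi_r\ell_r(x)\big)\nonumber\\
&\qquad=K\Big(g(x)+\sum_{r:\ \xi_r\ell_r(x)<0}|\ell_r(x)|\Big)\label{eq:con}
\end{align}
to the margin. We call this \emph{imposing} the condition.

\textbf{Construction}: Each variable $v$ gets nodes $a_v,b_v,p_v,q_v$. It is \emph{on} if $a_v\ne b_v$, and it is read as true if $p_v\ne a_v$. As in \cite{py}, take a bounded-degree expander on the variables in which every set $X$ of at most half the variables has at least $|X|$ outgoing edges. Impose these conditions:
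\begin{enumerate}
\item[(C1)] for each expander edge $vv'$, both $a_v=a_{v'}$ and $b_v=b_{v'}$;
\item[(C2)] for each $v$, either its four spins are equal, or $v$ is on and $p_v\ne q_v$;
\item[(C3)] for each clause, if all its variables are on, it is true.
\end{enumerate}
Next add the \emph{light} edges. For each universal $v$, add one positive link $a_vb_v$ and a node $w_v$. Join $w_v$ to $a_v$ by $t+1$ positive links, and add two single \emph{choice edges} $w_vp_v$ and $w_vq_v$. Finally, add one negative link $a_vb_v$ for each of $D$ distinct variables; there are at least $N/B\ge D$ variables. The graph has bounded degree and $O(N)$ edges.

For an assignment $y$, let $U_y$ consist of all negative links and, for each universal $v$, the edge $w_vp_v$ if $y_v$ is true or $w_vq_v$ if it is false. All these sets have the same size $T$.

Under $U_y$, the light edges of a variable $v$, apart from its negative link, add the following to the margin:
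\begin{enumerate}
\item[(i)] at least $-1$ in all cases, and $0$ if $v$ is existential;
\item[(ii)] if $v$ is universal and its four spins are equal, $0$ when $w_v=a_v$ and $t+1$ otherwise;
\item[(iii)] if $v$ is universal, is on and satisfies (C2), a minimum over $w_v$ of $1+\min\{-1,t+2\}=0$ when $v$ agrees with $y$, and of $1+\min\{1,t\}=2$ when it disagrees.
\end{enumerate}

\textbf{Case A: $\unsat(\Phi)=0$.} Let $U$ be $t$-safe. The cut around a midpoint shows that $U$ has no edge of a positive link. It cannot contain both choice edges of $v$, as the cut around $w_v$ would have margin $t-1$. So $U\subseteq U_y$ for some $y$.

Choose $z$ such that $(y,z)$ satisfies $\Phi$. Set all $a_v=1$ and $b_v=-1$, express $(y,z)$ with $p_v\ne q_v$, and set the other spins to minimize the margin under $U_y$. By \eqref{eq:con} and (iii), that margin is $-D$. The margin of the same cut under $U$ is non-negative and at most $-D+2(T-|U|)$. Hence $\mu_t(G)\le T-D/2$.

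\textbf{Case B: $\unsat(\Phi)\ge\epsilon_0N$}, attained at $y$. We show that $U_y$ is $t$-safe. Take a cut that meets $U_y$, so its spins are not all equal. Let $K\kappa$ be the total of \eqref{eq:con} over all imposed conditions. Then $\kappa$ is an integer, and at most $\kappa$ conditions fail.

Let $a^*$ and $b^*$ be majority values of the $a_v$ and the $b_v$. Call $v$ \emph{regular} if $(a_v,b_v)=(a^*,b^*)$ and $v$ satisfies (C2). By expansion, at most $\kappa$ variables have $a_v\ne a^*$, and likewise for $b_v$. So at most $3\kappa$ variables are irregular.

Suppose $a^*=b^*$. The light edges add at least $0$ for a regular variable and at least $-2$ for an irregular one. If $\kappa\ge1$, the margin is at least $(K-6)\kappa\ge t$. If $\kappa=0$, all $a_v,b_v,p_v,q_v$ equal $a^*$. So do all $\xi_r$, by \eqref{eq:con} and $\ell_r(\one)>0$. Then some $w_v$ differs from $a^*$, and (ii) gives a margin of at least $t+1$.

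Suppose $a^*\ne b^*$, so regular variables are on. Let $L$ regular universal variables disagree with $y$. Read $z$ from the regular existential variables and complete it arbitrarily. A clause that is false under $(y,z)$ fails (C3), or contains an irregular variable, or contains one of these $L$ variables. Thus $\epsilon_0N\le\kappa+B(3\kappa+L)$, and $L\ge\epsilon_0N/B-4\kappa$. By (i) and (iii), the margin is at least
\[
K\kappa-3\kappa+2L-D\ge(K-11)\kappa+\epsilon_0N/B\ge t .
\]

So $\mu_t(G)\ge T$ in Case B. The gap $D/2$ between the two cases is $\Omega(m)$.
\end{proof}

Both $\mu_t(G)$ and $m-\mu_t(G)$ are at most $m$, so the additive gap is a constant multiplicative gap for each objective.

A \emph{certification rule} is a polynomial-time test on $G$, $U$ and a certificate of polynomial length, which accepts only if $U$ is $t$-safe. One example is the feasibility test of a mixed integer linear program, built from $G$ in polynomial time, whose solutions describe $t$-safe sets.

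\begin{corollary}
Fix $t$, and take $\Delta$ and $\epsilon$ from Theorem~\ref{thm:main}. Unless $\Sigma_2^p=\mathrm{NP}$, for every certification rule there are graphs of maximum degree at most $\Delta$ on which every accepted design secures at least $\epsilon m$ more measurements than necessary.
\end{corollary}
\begin{proof}
Otherwise an accepted set of size greater than $T-\epsilon m$, with its certificate, would be an NP witness for the first alternative in Theorem~\ref{thm:main}.
\end{proof}

\section{Algorithms For Protection Design}
\label{sec:algo}
Both algorithms use one selection step. It is a variant of the barrier method of Batson, Spielman and Srivastava \cite{bss}, with the potential in the form used in \cite{alo}. Unweighted selection results of this kind are known \cite{youssef}. We prove the version needed here, in which the leading coefficient matters.

\begin{lemma}\label{lem:select}
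Let $w_1,\dots,w_M\in\mathbb R^d$ satisfy $\sum_iw_iw_i^T\preceq I$. Let $0<\theta\le1/2$ and suppose $k=\lfloor\theta M-3\sqrt{dM}\rfloor\ge1$. One can find in deterministic polynomial time $k$ distinct indices over which $\sum w_iw_i^T\preceq\theta I$.
\end{lemma}
\begin{proof}
Put $\rho=\sqrt{d/M}$ and $M'=(1-2\rho)M>k$. For $A\succeq0$ define
\[
\Psi(A)=\min_{b>\lambda_{\max}(A)}\Big(b+\frac1M\tr(bI-A)^{-1}\Big).
\]
Then $\Psi(0)=2\rho$. Suppose $j<k$ vectors have been chosen, with $A=\sum ww^T$, and put $Z_j=1+2\rho-\Psi(A)$. Let $b$ be the minimizer and $R=(bI-A)^{-1}$. Stationarity gives $\tr R^2=M$, so $\tr R\le\rho M$ by Cauchy--Schwarz.

The unchosen vectors satisfy $\sum ww^T\preceq I-A=(1-b)I+R^{-1}$. Summing over them,
\begin{align*}
\textstyle\sum w^TR^2w/M&\le1-b+\tr R/M\le Z_j,\\
\textstyle\sum(1-w^TRw)&\ge M-j-\tr R-d\ge M'-j.
\end{align*}
Hence some unchosen $w$ has $w^TRw<1$ and
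\[
\frac{w^TR^2w}{M(1-w^TRw)}\le\frac{Z_j}{M'-j}.
\]
Choose it. By the Sherman--Morrison formula, $b$ stays above the largest eigenvalue, and $\Psi$ grows by at most the left side. So $Z_{j+1}\ge Z_j(1-1/(M'-j))$. Since $Z_0=1$, we get $Z_k\ge1-k/M'$. At the end,
\[
\Psi(A)\le2\rho+k/M'\le\theta,
\]
because $k/M\le\theta-3\rho\le(\theta-2\rho)(1-2\rho)$. Finally, $\tr R^2=M$ gives $\lambda_{\max}(A)\le\Psi(A)-M^{-1/2}$. This slack absorbs the error of computing with polynomially many bits.
\end{proof}

Below, $\chi_e$ is the signed incidence vector of edge $e$. The matrix $L=\sum_e\chi_e\chi_e^T$ is the Laplacian of the graph at hand, and $L^{+/2}$ is the square root of its pseudoinverse. A $0$--$1$ vector $x$ defining a cut $C$ has $x^TLx=|C|$.

\subsection{Grids with High Redundancy}
\begin{algorithm}[ht]
\caption{Protection against $t$-attacks}
\textbf{Input:} Graph $G$, jamming budget $t$
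\begin{algorithmic}[1]
\STATE Remove a maximal spanning forest $t$ times in succession, leaving a graph $G'$ with Laplacian $L$.
\STATE Apply Lemma~\ref{lem:select} with $\theta=1/2$ to the vectors $L^{+/2}\chi_e$ of $G'$, in the range of $L$. Select nothing if $k<1$.
\STATE Leave the selected edges insecure and secure all others.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dense}
For every $G$ and $t$, Algorithm 1 finds a $t$-safe set in polynomial time and secures at most $(m+tn)/2+3\sqrt{mn}+1$ measurements.
\end{theorem}
\begin{proof}
The selected set $U$ satisfies $\sum_{e\in U}\chi_e\chi_e^T\preceq L/2$, so it holds at most half of each cut of $G'$. A cut that meets $U$ also meets each of the $t$ forests, by their maximality (as in \cite{ni}). Its margin in $G$ is thus at least $t$. The graph $G'$ has between $m-tn$ and $m$ edges, and $L$ has rank at most $n$. Hence $|U|\ge(m-tn)/2-3\sqrt{mn}-1$.
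\end{proof}

\textbf{Optimality}: Random spins have mean energy zero, so Lemma~\ref{lem:val} recovers the lower bound of $m/2$ secure measurements from \cite{dekaISGT}. Algorithm 1 is therefore within a factor $1+O(tn/m+\sqrt{n/m})$ of optimal.

Both excess terms have the right order in the worst case. Take a simple $d$-regular bipartite graph with $d\ge t$. Each node needs at least $(d+t)/2$ secure edges, which gives at least $m/2+tn/4$ in total. Also, as in \cite{brown}, choose the spins of one side at random and those of the other side optimally. Khintchine's inequality gives $\val(G)\ge\frac{n+1}2\sqrt{d/2}$. So at least $m/2+\sqrt{mn}/4$ measurements must be secured.

\subsection{Grids with Low Redundancy}
On a sparse grid, Algorithm 1 may secure everything. For $t=0$ we now give a guarantee at every density. The difficult graphs are cubic and have no short cycles. For these, we average each potential cut over large neighbourhoods before applying Lemma~\ref{lem:select}. Averaging lowers the effective dimension, and nearby secure edges pay for the error.

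\begin{lemma}\label{lem:girth}
Let a cubic graph have $\nu$ nodes, no cycle of length at most $62$, and at least $\nu/2$ marked edges. One can find in deterministic polynomial time a $0$-safe set of at least $2^{-75}\nu$ marked edges.
\end{lemma}
\begin{proof}
Let $r=30$; the girth forces $\nu\ge2^r$. Let $P_{uv}=2^{-r}$ if $u$ and $v$ are within distance $r$, and $P_{uv}=0$ otherwise. By the girth assumption, $2^rP$ counts non-backtracking walks of length at most $r$. In a regular graph this count is a polynomial in the adjacency matrix, so $P$ commutes with $L$. A ball of radius $r$ has fewer than $3\cdot2^r$ nodes. Hence $\|P\|\le3$ and $\tr P^2\le3\cdot2^{-r}\nu$.

\emph{Selection.} Put $w_e=L^{+/2}P\chi_e$. Then $\sum_ew_ew_e^T=P^2\Pi$, where $\Pi$ projects onto the range of $L$. The eigenvectors of this matrix with eigenvalue above $1/32$ span a space of dimension $d\le96\cdot2^{-r}\nu$. Write $w_e=w_e'+w_e''$, with $w_e'$ in that space and $w_e''$ orthogonal to it. Thus $\sum_e w_e''w_e''^T\preceq I/32$.

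Apply Lemma~\ref{lem:select} with $\theta=1/288$ to the vectors $w'_e/3$ of the $M\ge\nu/2$ marked edges. Since $3\sqrt{d/M}\le1/576$, it selects at least $\lfloor M/576\rfloor\ge2^{-11}\nu$ edges, over which $\sum w_e'w_e'^T\preceq I/32$. The inequality $(a+b)^2\le2a^2+2b^2$ and orthogonality then give $\sum w_ew_e^T\preceq I/16$ over the selected edges.

For $e=uv$, the nodes within distance $r$ of $u$ or $v$ induce a tree $T_e$. It consists of $e$ and two binary trees of depth $r$ rooted at $u$ and $v$. Each $T_e$ meets fewer than $2^{2r+4}$ such trees. Greedily keep a set $U$ of at least $2^{-75}\nu$ selected edges whose trees are disjoint.

\emph{Safety.} Let a $0$--$1$ vector $x$ define a cut $C$. For $e=uv\in U$, let $\alpha_e$ and $\beta_e$ be the averages of $x$ over the leaves below $u$ and below $v$. Then $\alpha_e-\beta_e=\pm\chi_e^TPx=\pm w_e^TL^{1/2}x$, so
\begin{equation}\label{eq:spec}
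\sum_{e\in U}(\alpha_e-\beta_e)^2\le x^TLx/16=|C|/16 .
\end{equation}
Let $s_e$ count the edges of $C$ in $T_e$ other than $e$. These edges are secure. Each edge of a binary tree lies above at most half its leaves, so $|x_u-\alpha_e|+|x_v-\beta_e|\le s_e/2$. If $e\in C$, then either $s_e\ge2$ or $|\alpha_e-\beta_e|\ge1/2$. In both cases
\[
1\le s_e/2+4(\alpha_e-\beta_e)^2 .
\]
Sum over $e\in C\cap U$, using \eqref{eq:spec} and the disjointness of the trees. This gives $|C\cap U|\le|C\setminus U|/2+|C|/4$, which rearranges to $|C\cap U|\le|C\setminus U|$.
\end{proof}

The \emph{core} of a graph of maximum degree three is obtained by repeatedly deleting nodes of degree at most one and then suppressing nodes of degree two. A component that is a cycle becomes a loop. Each core edge stands for a path of the graph. Recall that an insecure set $U_0$ admits no `hidden' injection attack exactly when $G-U_0$ is connected \cite{deka}.

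\begin{algorithm}[ht]
\caption{From `hidden' to `detectable' protection}
\textbf{Input:} Graph $G$, set $U_0$ with $G-U_0$ connected
\begin{algorithmic}[1]
\STATE Set $U\gets\emptyset$. Delete edges outside $U_0$ until those left outside $U_0$ form a spanning tree.
\STATE Expand each node of degree above three into a path of new edges, so that all degrees are at most three.
\WHILE{the core has a cycle of length at most $62$}
\STATE Add to $U$ one edge of $U_0$ on the corresponding cycle of the graph. Delete all edges of that cycle.
\ENDWHILE
\STATE Mark each core edge whose path meets $U_0$. If the core is not empty, apply Lemma~\ref{lem:girth} to it.
\STATE For each chosen core edge, add to $U$ one edge of $U_0$ on its path. Return $U$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sparse}
If $G-U_0$ is connected, Algorithm 2 finds in deterministic polynomial time a $0$-safe set $U\subseteq U_0$ with $|U|\ge2^{-75}|U_0|$. If $U_0$ is the complement of a spanning tree, then $|U|\ge2^{-75}\mu_0(G)$.
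\end{theorem}
\begin{proof}
Step 1 only lowers margins, and every cut before Step 2 is still a cut after it. So it suffices to prove safety in the expanded graph. There the edges outside $U_0$ form a spanning tree. Hence every cycle meets $U_0$, and the cycle space has dimension $|U_0|$.

Each of the $k$ iterations of the loop lowers this dimension by at most $62$. The final core is cubic with $\nu\ge0$ nodes, and its cycle space has dimension at most $\nu$. So $|U_0|\le62k+\nu$. The unmarked core edges form a forest, so at least $3\nu/2-\nu=\nu/2$ edges are marked. Lemma~\ref{lem:girth} gives $|U|\ge k+2^{-75}\nu\ge2^{-75}|U_0|$.

Now fix a cut. It meets each deleted cycle in an even number of edges, at most one of them insecure. Each such cycle thus adds at least $0$ to the margin. The same holds for the path of a core edge whose ends lie on one side. If the ends are separated, the path adds at least $-1$ when its core edge was chosen and at least $+1$ otherwise. By Lemma~\ref{lem:girth}, the total over core edges is non-negative. All remaining edges are secure, so $U$ is $0$-safe.

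Finally, the complement of any $0$-safe set is connected. Hence $\mu_0(G)\le m-n$, the size of the complement of a spanning tree.
\end{proof}

\section{Conclusion}
\label{sec:conc}
We determined the complexity of optimal protection against `detectable' attacks in the noise-free DC model with flow and angle meters. It is $\Sigma_2^p$-complete for every fixed budget of jammed secure measurements, and $\Sigma_2^p$-hard to approximate within some constant factor. By contrast, a spanning tree gives optimal protection against `hidden' injection attacks. The case $t=0$ also settles the complexity of the covering radius of cut codes. On the positive side, protection can be designed in polynomial time with asymptotically optimal size at high redundancy. For $t=0$, a constant fraction of the optimal number of insecure measurements can be achieved on every grid.

These are worst-case results. The degree bound in Theorem~\ref{thm:main} is large, its gap is small, and the constant in Theorem~\ref{thm:sparse} is of theoretical interest only. It remains open whether the $\Sigma_2^p$-hardness holds for cubic graphs or for planar grids with phase angle meters. We also do not know whether the largest $t$-safe set has a constant-factor approximation for $t\ge1$.

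\end{document}
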